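# Symmetric networks of excitable neurons have bounded periods or are universal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Synchronous threshold networks with symmetric weights have only cycles of length one or two, but Goles and Matamala showed that one refractory state makes them universal. We determine which other changes of the neuron have this effect. Our neurons are excitable finite automata: they read their field through finitely many thresholds, have non-negative integer outputs, and return to a silent rest state when they are not stimulated. For each such neuron, either the periods of all its synchronous symmetric networks divide one constant, or these networks simulate every parallel threshold network with linear size and constant slowdown. The first case holds exactly when a single neuron satisfies an inequality of Goles–Olivos type, and this is decidable. For example, a neuron with latency $d$, bursts of length $\ell$ and minimal interval $\rho$ between burst onsets is universal unless $\rho=1$ or $\rho=2d+\ell-1$.

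## 1. Introduction

A *neuron type* is a tuple $M=(Q,o,\delta,\varphi)$, where $Q$ is a finite set of states, $o\in Q$ is the rest state, $\delta:Q\times\mathbb R\to Q$ is the transition function and $\varphi:Q\to\{0,1,2,\dots\}$ is the output. We suppose that there are rational *breakpoints* $1=\theta_1<\dots<\theta_m$ such that every $\delta(q,\cdot)$ is constant on each of the intervals

$$I_0=(-\infty,\theta_1),\quad I_1=[\theta_1,\theta_2),\quad\dots,\quad I_m=[\theta_m,\infty).$$

The *level* of a real number is the index of the interval containing it. The type is *excitable* if the following conditions hold.

- $\varphi(o)=0$, $\delta(o,0)=o$, and a long enough run of zero inputs takes every state to $o$.
- Every state can be reached from $o$, and some state has a positive output.

All types are excitable unless we say otherwise. We put $K=|Q|$. Then $K$ zero inputs take any state to $o$, and any state can be reached from $o$ with at most $K$ inputs.

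A real $N\times N$ matrix $W$ and a vector $b\in\mathbb R^N$ define an *$M$-network*, which is updated synchronously:

$$x_i(t)=\varphi(q_i(t)),\qquad h_i(t)=\sum_j w_{ij}x_j(t)-b_i,\qquad q_i(t+1)=\delta(q_i(t),h_i(t)).$$

We call $h_i$ the *field* of neuron $i$. Since $b$ is arbitrary, $\theta_1=1$ is only a normalization. The network is *symmetric* if $W$ is.

For instance, the classical neuron has $Q=\{0,1\}$ and $\varphi(q)=q$, and it goes to state $1$ exactly when its field is at least $1$. The refractory neuron of [3], which goes back to Shingai [13], leaves rest under the same condition and then follows the path $1\to-1\to0$, with output $1$ in state $1$ only. The definition also covers transmission delays, bursts, and thresholds that depend on recent spikes.

Let $\mathbb 1(r)$ be $1$ for $r\ge0$ and $0$ otherwise, applied componentwise to vectors. We call $M$ *universal* if there are constants $c,\tau$ with the following property. For every classical network $F(x)=\mathbb 1(Ax-\beta)$ on $\{0,1\}^n$, symmetric or not, there are a symmetric $M$-network with at most $cn$ neurons and global map $G$, and an injective code $\eta$, such that

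$$G^{\tau}\circ\eta=\eta\circ F .$$

We require the state of each neuron in $\eta(x)$ to depend on at most one bit of $x$.

The two neurons above behave in opposite ways. Symmetric classical networks have periods at most two [6], whereas the refractory neuron is universal [3, Theorem 1]. Both results have been extended. Periods are bounded for gradients of convex functions [11], for an automaton with palindromic memory [2], and for delayed couplings with a suitable symmetry [7]. Long cycles and hard prediction problems occur for majority rules with block-sequential updates [5] and for conjunctive rules with firing memory [4]. The closest work is that of Ríos-Wilson and Theyssier [12], who treat update modes as finite memories inside the nodes and classify several families of symmetric networks. Each of these results concerns particular rules. Here we ask what separates the two behaviors among *all* excitable neurons, and whether there is anything between them.

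The answer can be read from one isolated neuron. A *stimulus* is a finitely supported sequence $h:\mathbb Z\to\mathbb R$. We feed it to a neuron that is at rest in the distant past, and call the output sequence $x_h$ its *response*. The response is finitely supported and depends only on the levels of $h$. We identify a finitely supported sequence $f$ with the Laurent polynomial $\sum_tf(t)z^t$, so that products are convolutions. We write

$$f^*(z)=f(1/z),\qquad \langle f,g\rangle=\sum_tf(t)g(t).$$

A *kernel* of $M$ is a nonzero real rational function $a(z)$ with $a^*=-a$ such that, for every stimulus $h$,

$$y_h=a\,x_h\ \text{ is a Laurent polynomial, and }\ \langle h,y_h\rangle\ge0. \tag{1}$$

We call $M$ *passive* if it has a kernel. For the classical neuron, $a=z^{-1}-z$ gives $y_h(t)=x_h(t+1)-x_h(t-1)$, and (1) is the inequality behind the period-two theorem [6]. Related conditions are used in control theory as stability multipliers [15] and as counterclockwise dynamics [1]. That subject also has converse passivity theorems [9], for different classes of systems.

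We will prove that a kernel is the only obstruction to universality. If $M$ is passive, the periods of all symmetric $M$-networks divide one constant. If it is not, $M$ is universal, even with null diagonal (Theorem 1). Passivity is decidable (Proposition 4), and in Section 4 we settle it explicitly for absolute and relative refractory periods.

We first record two facts that do not use the inequality in (1). The degree and the order of a nonzero Laurent polynomial are its greatest and least exponents. Both extend additively to quotients.

**Proposition 1.** *Let $a\ne0$ be a rational function such that $a^*=-a$ and $y_h=ax_h$ is a Laurent polynomial for every stimulus $h$. Let $D\ge\max(1,|\deg a|)$ be an integer. Then:*

(i) *$\sum_ty_h(t)=0$ and $\langle x_h,y_k\rangle+\langle x_k,y_h\rangle=0$ for all stimuli $h,k$.*

(ii) *$y_h(t)$ is a fixed function $Y$ of the state at time $t-D$ and the levels of $h(t-D),\dots,h(t+D-1)$. Moreover, $Y(o;0,\dots,0)=0$.*

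**Proof.** A nonzero response $u$ has a positive sum of coefficients, so $a=(au)/u$ is regular at $z=1$. Since $a^*=-a$, it vanishes there. This gives the first identity. For the second, put $f=y_kx_h^*$. Then $f^*=-y_hx_k^*$, and $f$ and $f^*$ have the same constant term.

For (ii), suppose that $h$ and $k$ give the same state and levels in the stated places. After a translation, we may suppose that they do so for the same $t$. Let $g$ equal $h$ before time $t-D$ and $k$ from that time on. Then $x_g-x_k$ is supported before $t-D$, and $x_g-x_h$ is supported after $t+D$. Since $\deg a\le D$ and $\operatorname{ord}a=-\deg a\ge-D$, the sequences $y_g-y_k$ and $y_g-y_h$ are supported before and after $t$, respectively. Hence $y_h(t)=y_g(t)=y_k(t)$. The last assertion follows from $h=0$. □

A stimulus is *confined* to $[-R,R]$ if it vanishes outside this interval and the neuron is at rest whenever $|t|\ge R$. From now on we fix a stimulus $h_0$ with nonzero response $u$, confined to $[-R_0,R_0]$.

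## 2. Symmetric networks of passive neurons

We begin by showing that a kernel controls the dynamics for all symmetric weights, with no restriction on the diagonal. The cancellation used below is that of Goles and Olivos [6].

**Proposition 2.** *Let $a$ be a kernel of $M$ and put $v=au$. There are constants $P$ and $C$ such that every symmetric $M$-network has the following properties.*

(i) *The period of every cycle divides $P$. Along a cycle, $\sum_sv(s)x_i(t-s)=0$ for all $i$ and $t$.*

(ii) *If the weights and thresholds are integer multiples of $1/\kappa$, where $\kappa$ is a positive integer, then every transient has length at most $C\kappa S$, where $S=N+\sum_{i,j}|w_{ij}|+\sum_i|b_i|$.*

**Proof.** The fields take finitely many values. Hence there is $0<\gamma\le1$ such that adding $2\gamma$ to a field never changes its level. In case (ii) we take $\gamma=1/(4\kappa\kappa_0)$, where $\kappa_0$ is a common denominator of the breakpoints. Replace each $b_i$ by $b_i-\gamma$. The dynamics is unchanged, $S$ at most doubles, and every field can now be moved by $\pm\gamma$ without changing its level.

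Fix an orbit and a horizon $H\ge1$. For each neuron $i$ we form a stimulus $k_i$ as follows. Just before time $0$ it consists of at most $K$ inputs, from a fixed finite set, that lead from $o$ to $q_i(0)$. On $[0,H)$ it equals $h_i$, and elsewhere it is zero. Write $\bar x_i$ for its response and put $y_i=a\bar x_i$. Then $\bar x_i=x_i$ on $[0,H]$. By Proposition 1(ii), $y_i$ takes values in a fixed finite set and vanishes outside $[-K-D,H+K+D]$.

Put $g_i(t)=\sum_jw_{ij}\bar x_j(t)-b_i$ for $t\in\mathbb Z$. The symmetry of $W$ and Proposition 1(i) give

$$\sum_i\sum_tg_i(t)y_i(t)=0 .$$

Now $k_i=g_i$ on $[0,H)$, and $y_i$ has a bounded number of nonzero values outside this interval. Therefore

$$\sum_i\langle k_i,y_i\rangle\le C_1S,$$

where $C_1$ depends only on $M$ and $a$.

Next subtract $\gamma\operatorname{sign}y_i(t)$ from $k_i(t)$ for $0\le t<H$. The response does not change. Applying (1) to the new stimulus, we get

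$$\gamma\sum_{0\le t<H}|y_i(t)|\le\langle k_i,y_i\rangle .$$

So there are at most $C_2S/\gamma$ times in $[0,H)$ at which some $y_i$ is nonzero, with $C_2$ another constant. Given $\Lambda$, choose $H=\Lambda(\lfloor C_2S/\gamma\rfloor+1)$. Then all the $y_i$ vanish on some common interval of $\Lambda$ times in $[0,H)$.

Since $v\bar x_i=uy_i$, the recurrence $\sum_sv(s)x_i(t-s)=0$ holds on this interval, except at a bounded number of times near its ends. Put $r=\deg v-\operatorname{ord}v$ and $J=|\varphi(Q)|^r$. The recurrence determines each output of neuron $i$ from the preceding $r$. After at most $J$ further steps, that output is periodic with period at most $J$ for as long as the recurrence holds.

Thus all outputs, and hence all fields, have period $J!$ on the interval, apart from bounded pieces at its ends. In each block of $J!$ steps a given neuron then undergoes the same map $f:Q\to Q$, and $f^{K+K!}=f^K$. If $\Lambda$ is a sufficiently large constant, the whole configuration repeats inside the interval after $P=J!\,K!$ steps. This proves the assertions on periods and transients.

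Finally, start on a cycle and take $\Lambda$ large enough that the recurrence holds during a whole period. It then holds at all times. □

The definition of a kernel puts no bound on its degree. We now find one. If $a$ is a kernel, then

$$y_h(t)\le0\quad\text{whenever }h(t)\text{ has level }0, \tag{2}$$

because we may let $h(t)$ tend to $-\infty$ in (1) without changing $y_h$. Since outputs are non-negative, this sign condition bounds supports. We will also need the argument on $\mathbb Z_T=\mathbb Z/T\mathbb Z$, where products are cyclic convolutions and intervals are read modulo $T$.

**Proposition 3.** *On $\mathbb Z$ or $\mathbb Z_T$, let $u,x\ge0$ be supported in $[-R,R]$, with $u\ne0$. Let $v,y$ be finitely supported and non-positive outside $[-R,R]$. If $yu^*+xv^*=0$, then $y$ is supported in $[-3R,3R]$.*

**Proof.** For every $t$ we have

$$\sum_su(s)y(t+s)+\sum_sx(s)v(s-t)=0 .$$

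If $t\notin[-2R,2R]$, every term is non-positive, so every term is zero. Choose $s_0$ with $u(s_0)>0$. Then $y$ is supported in $s_0+[-2R,2R]$. □

**Proposition 4.** *It is decidable whether an excitable type is passive.*

**Proof.** Let $V$ be the space of Laurent polynomials $v$ supported in $[-3R_0,3R_0]$ such that $vu^*+uv^*=0$ and $u$ divides $vx_h$ for every stimulus $h$. By (2) and Proposition 3, with $x=u$ and $y=v$, every kernel is $v/u$ for some nonzero $v\in V$.

It suffices to test divisibility on stimuli of length at most $K+1$. Indeed, let $h^t$ be $h$ with its values from time $t$ on replaced by zero. Up to translation, $x_{h^{t+1}}-x_{h^t}$ depends only on the state at time $t$ and the level of $h(t)$. It is therefore a translate of the difference of the responses to two stimuli of length at most $K+1$. The response $x_h$ is a finite sum of such differences. So we can compute a rational basis of $V$.

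Proposition 1 applies to every nonzero $v\in V$, with $a=v/u$ and $D=4R_0$. The values of $Y$ are computable linear forms in $v$. Consider the finite directed graph whose vertices are the arguments $(q;j_{-D},\dots,j_{D-1})$ of $Y$. An arc updates $q$ with the first level, deletes that level and appends an arbitrary one. This graph is strongly connected because $M$ is excitable.

Give each visit to a vertex the weight $rY$, where $r$ is chosen freely in $I_{j_0}$. The numbers $\langle h,y_h\rangle$ are exactly the weights of closed walks from $(o;0,\dots,0)$. They are all non-negative if and only if every simple cycle has non-negative weight for all choices of the $r$'s. In fact, closed walks decompose into simple cycles, and a negative cycle can be reached and then repeated as often as we wish.

The existence of a nonzero $v\in V$ with this property is a first-order sentence about the ordered field of reals. Such sentences are decidable [14]. □

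## 3. Symmetric networks of non-passive neurons

The simulation in [3] is driven by a cycle of three neurons. For a general type there is no evident way to build even one long cycle. We will obtain one by convex duality from the absence of a kernel.

A *$T$-behavior* is a pair $(g,x)$ of functions on $\mathbb Z_T$ such that $g$ has rational values, none of them a breakpoint, and there is $q:\mathbb Z_T\to Q$ with

$$q(t+1)=\delta(q(t),g(t)),\qquad x(t)=\varphi(q(t)).$$

Suppose that $h$ is confined to $[-R,R]$ and $T>2R$. Repeating $h$ with period $T$ gives a $T$-behavior with output $x_h$, after an arbitrarily small change of $h$ that preserves its levels.

For prime $T>8R_0$, the response $u$ is invertible modulo $z^T-1$. It does not vanish at $z=1$. It does not vanish at a primitive $T$th root of unity either, since $z^{R_0}u$ is a nonzero rational polynomial of degree less than $T-1$.

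**Proposition 5.** *Suppose that for infinitely many primes $T$ there is a nonzero $\alpha:\mathbb Z_T\to\mathbb R$ with $\alpha^*=-\alpha$ and $\langle g,\alpha x\rangle\ge0$ for every $T$-behavior $(g,x)$. Then $M$ is passive.*

**Proof.** Let $h$ be confined to $[-R,R]$, with $R\ge R_0$, and let $T>8R$ be one of these primes. On $\mathbb Z_T$ put $v_T=\alpha u$ and $y_T=\alpha x_h$. By continuity, $\langle h,y_T\rangle\ge0$. As in (2), $y_T$ is non-positive outside $[-R,R]$, and $v_T$ is non-positive outside $[-R_0,R_0]$.

Since $\alpha^*=-\alpha$, we have $y_Tu^*+x_hv_T^*=0$, and likewise with $h_0$ in place of $h$. By Proposition 3, $v_T$ is supported in $[-3R_0,3R_0]$ and $y_T$ in $[-3R,3R]$. Regard them as Laurent polynomials with these supports. The identities

$$v_Tu^*+uv_T^*=0,\qquad uy_T=v_Tx_h \tag{3}$$

hold modulo $z^T-1$. All their exponents lie in $[-4R,4R]$, so they hold exactly.

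As $u$ is invertible modulo $z^T-1$, we have $v_T\ne0$. Scale $\alpha$ so that $\langle v_T,v_T\rangle=1$. The $v_T$ do not depend on $h$ and lie in a fixed finite-dimensional space. Hence a subsequence converges to some $v\ne0$.

For each $h$, multiplication by $u$ is injective on the polynomials supported in $[-3R,3R]$. By (3), $y_T$ converges along the same subsequence to a Laurent polynomial $y$ with $uy=vx_h$ and $\langle h,y\rangle\ge0$. The first identity of (3) also passes to the limit. Thus $v/u$ is a kernel. □

**Proposition 6.** *Suppose that $M$ is not passive. For every sufficiently large prime $T$ there are $T$-behaviors $(g_i,x_i)$, $1\le i\le N_0$, and a symmetric rational matrix $W_0$ such that the $x_i$ span $\mathbb Q^{\mathbb Z_T}$ and*

$$g_i(t)=\sum_j(W_0)_{ij}\,x_j(t)\qquad\text{for all }i,t .$$

**Proof.** Take a prime $T>8R_0$ for which no $\alpha$ as in Proposition 5 exists. To each $T$-behavior associate the odd function

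$$\omega(g,x)=gx^*-g^*x .$$

For odd $\alpha$ we have $\langle\alpha,\omega(g,x)\rangle=2\langle g,\alpha x\rangle$. So the convex cone generated by the $\omega(g,x)$ lies in no closed half-space of the space of odd functions. It is therefore the whole space.

Let $(g_0,u)$ be a $T$-behavior obtained from $h_0$. Then $-\omega(g_0,u)$ is a non-negative combination of finitely many $\omega(g,x)$. The coefficients can be taken rational, since all these vectors are rational. Clearing denominators, we get a finite list of behaviors, with repetitions and containing $(g_0,u)$, whose $\omega$'s sum to zero. In other words, the sum $\chi=\sum gx^*$ over the list is an even function.

Replace every member of the list by its $T$ translates, and call the resulting behaviors $(g_i,x_i)$. Let $\Gamma$ and $X$ be the matrices with rows $g_i$ and $x_i$. Then

$$(X^\top\Gamma)_{t,t'}=\sum_ix_i(t)g_i(t')=\chi(t'-t),$$

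so $X^\top\Gamma$ is symmetric. The translates of $u$ occur among the rows of $X$, so $X$ has rank $T$.

We finish with the standard formula for a symmetric solution of a matrix equation (see [8]). Put $Z=(X^\top X)^{-1}X^\top$ and

$$W_0=\Gamma Z+Z^\top\Gamma^\top-Z^\top X^\top\Gamma Z .$$

This matrix is rational and symmetric. Since $ZX=I$ and $\Gamma^\top X=X^\top\Gamma$, we have $W_0X=\Gamma$. □

Proposition 6 gives a symmetric network, with zero thresholds, that has a cycle of period $T$. We now use it to deliver any prescribed field $f:\mathbb Z_T\to\mathbb Q$ to an external neuron.

Choose rational $c_j$ with $\sum_jc_jx_j=f$, and take $2\nu$ copies of the $N_0$ neurons, grouped in pairs. Join neuron $i$ of each copy to neuron $j$ of its partner with weight $(W_0)_{ij}$. Join neuron $j$ of every copy to the external neuron with weight $c_j/(2\nu)$ in both directions.

The values $g_j(t)$ are at a positive distance from the breakpoints. So for large $\nu$ the external neuron cannot change any level in the copies, whatever its output. Started together on the cycle, the copies stay on it and contribute exactly $f(t)$ to the external field. We call this symmetric network with null diagonal a *pacemaker* for $f$. Starting it in another phase gives any translate of $f$.

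We also need a stimulus that makes a neuron sensitive at just one instant. Among the stimuli with nonzero response, choose $h$ with the least sum of levels. After a translation, $h(0)$ has some level $j\ge1$. Without changing levels, we may suppose that $h(0)=\theta_j$ and that the other values of $h$ are rational and are not breakpoints. Then there is $\varepsilon>0$ such that, whenever $|\zeta(t)|<\varepsilon$ for all $t$, the input $h+\zeta$ has the same levels as $h$ at all $t\ne0$ and gives

$$\text{the response }\tilde u=x_h\ \text{ if }\zeta(0)\ge0,\qquad\text{the response }0\ \text{ if }\zeta(0)<0. \tag{4}$$

The second case follows from minimality, because the level at time $0$ drops by one. The two cases have the same outputs up to time $0$, so $\tilde u$ is supported on positive times.

Choose $R$ such that $h$, and $h$ with its level at $0$ lowered by one, are both confined to $[-R,R]$. Choose $d$ with $\tilde u(d)>0$, so that $1\le d<R$. Finally, take a prime $T>2R$ to which Proposition 6 applies, and let $f$ be the $T$-periodic repetition of $h$. All these choices depend only on $M$.

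Given $F(x)=\mathbb 1(Ax-\beta)$ on $\{0,1\}^n$, let $\mathbf 1$ denote an all-ones vector and put

$$U_0=\begin{pmatrix}1&0\\ \mathbf 1-\beta&A\end{pmatrix},\qquad U_l=I\quad(l\in\mathbb Z_T,\ l\ne0).$$

The map $\xi\mapsto\mathbb 1(U_0\xi-\mathbf 1)$ sends $(1,x)$ to $(1,F(x))$ and fixes $0$. We build a symmetric network as follows. As in [3], the data travel around a ring of layers whose timing suppresses the backward signals.

- For each $l\in\mathbb Z_T$ there is a layer of *data neurons* $(l,i)$, $0\le i\le n$.
- Each neuron of layer $l$ has its own pacemaker, which delivers $f(t-ld)$.
- The neurons $(l,i)$ and $(l-1,j)$ are joined in both directions with weight $\lambda(U_l)_{ij}/\tilde u(d)$.
- Each data neuron has threshold $\lambda$.

Here $\lambda>0$ is so small that the threshold and the other data neurons together always contribute less than $\varepsilon$, in absolute value, to the field of a data neuron.

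**Theorem 1.** *For an excitable type $M$, the following are equivalent.*

(a) *$M$ is not passive.*

(b) *$M$ is universal, and the simulating networks can be chosen with null diagonal.*

(c) *The periods of symmetric $M$-networks are unbounded.*

*If these conditions fail, all the periods divide one constant.*

**Proof.** Proposition 2 gives the last assertion and shows that (c) implies (a). To see that (b) implies (c), simulate the cyclic shift of $n$ bits, which has an orbit of period $n$.

Suppose (a), and consider the network just built. It has null diagonal and $T(n+1)(1+2\nu N_0)=O(n)$ neurons.

We say that layer $l$ *listens* at the times $t\equiv ld\pmod T$. Since $d$ is invertible modulo $T$, exactly one layer listens at each time. By (4), a listening neuron decides a bit: $1$ if it is going to emit $\tilde u$, and $0$ if it is going to stay silent. It passes through rest before it listens again. Its states up to the next listening time are therefore determined by that bit, and its state at a listening time is always the same. Let $B(t)\in\{0,1\}^{n+1}$ be the vector decided at time $t$.

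Suppose that layer $l$ listens at time $t$. Layer $l-1$ listened at time $t-d$, so its present output is $\tilde u(d)B(t-d)$. Layer $l+1$ last listened at time $t+d-T$, and it is silent because $T-d>R$. Hence the perturbations in (4) form the vector $\lambda(U_lB(t-d)-\mathbf 1)$. This gives

$$B(t)=\begin{cases}\mathbb 1(U_0B(t-d)-\mathbf 1)&\text{if }T\mid t,\\ B(t-d)&\text{otherwise.}\end{cases} \tag{5}$$

We now define $\eta(x)$. The pacemakers are in their phases of time $0$. The data neurons are in the states they would have at time $0$ if the decisions at the times $-T\le t<0$ had been

$$B(t)=(1,x)\ \text{ for }d\mid t,\qquad B(t)=0\ \text{ otherwise.}$$

Each state depends on at most one bit of $x$. The code is injective, since the output of layer $-1$ in $\eta(x)$ is $\tilde u(d)(1,x)$.

The only multiple of both $d$ and $T$ in $[0,dT)$ is $0$. So (5) shows that, for $0\le t<dT$,

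$$B(t)=(1,F(x))\ \text{ for }d\mid t,\qquad B(t)=0\ \text{ otherwise.}$$

At time $dT$ the pacemakers are back in their initial phases, and the last $T$ decisions are those that define $\eta(F(x))$. Thus $G^{dT}\circ\eta=\eta\circ F$, which proves (b). □

The same alternative governs prediction. An instance of the *firing problem* for $M$ consists of a symmetric $M$-network, an initial configuration and a neuron. The weights and thresholds are fractions whose numerators and common denominator are written in unary. The question is whether the given neuron ever has a nonzero output.

**Corollary 1.** *If $M$ is passive, its firing problem is in $\mathrm P$. Otherwise the problem is $\mathrm{PSPACE}$-complete, and there are symmetric $M$-networks with $N$ neurons and period $2^{\Omega(N)}$.*

**Proof.** In the passive case, Proposition 2 shows that it is enough to run the network for polynomially many steps. In every case the problem is in $\mathrm{PSPACE}$.

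A fixed Turing machine working in space $n$ is simulated by a classical network with $O(n)$ neurons and weights in $\{0,1\}$. Use one neuron for each possible content of each cell, including the head and its state. A step is then a layer of conjunctions followed by a layer of disjunctions. One further disjunction, with index $i$, detects acceptance.

Suppose that $M$ is not passive and apply the construction above. We may take for $1/\lambda$ an integer of polynomial size, and the pacemakers are fixed. So the instance can be written in polynomial time. The data neuron $(0,i)$ fires at some time if and only if the machine accepts. For the last assertion, use a machine that counts cyclically modulo $2^n$. □

## 4. Neural networks with refractory states

We first consider absolute refractory periods. Given positive integers $d,\ell,\rho$, let $M(d,\ell,\rho)$ be the following neuron. It is *triggered* at time $t$, written $e(t)=1$, if $h(t)\ge1$ and it was not triggered at any of the preceding $\rho-1$ times. Otherwise $e(t)=0$. Its output is

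$$x(t)=e(t-d)+e(t-d-1)+\dots+e(t-d-\ell+1).$$

Each triggering thus produces a burst of $\ell$ spikes after a latency $d$. The states are the possible lists of the last $\max(\rho-1,d+\ell-1)$ values of $e$, and the type is excitable. The classical neuron is $M(1,1,1)$, and the refractory neuron of [3] is $M(1,1,3)$.

**Corollary 2.** *Put $L=2d+\ell-1$. If $\rho=1$ or $\rho=L$, then on every cycle of a symmetric $M(d,\ell,\rho)$-network the outputs have a period dividing $L$. For every other $\rho$, the type is universal.*

**Proof.** Let $h_0$ be the unit pulse at time $0$. Then $u=z^d+\dots+z^{d+\ell-1}$ and $u^*=z^{-L}u$. If $a$ is a kernel and $v=au$, then $v^*=-z^{-L}v$, that is,

$$v(L-t)=-v(t).$$

By (2), $v(t)\le0$ for $t\ne0$. Hence $v$ is a positive multiple of $1-z^L$. Up to scale, the only candidate is $a=(1-z^L)/u$, and it does satisfy $a^*=-a$.

Since $x_h=ue$, this candidate gives $y_h(t)=e(t)-e(t-L)$. These values sum to zero, so

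$$\langle h,y_h\rangle=\sum_t\,(h(t)-1)\,\bigl(e(t)-e(t-L)\bigr).$$

A term is negative only if $e(t-L)=1$, $e(t)=0$ and $h(t)>1$. This cannot happen if $\rho=1$. Nor can it happen if $\rho=L$, because a neuron triggered at time $t-L$ is then ready again exactly at time $t$. In these cases $a$ is a kernel, and Proposition 2(i) gives $x_i(t)=x_i(t-L)$ on cycles.

If $\rho>L$, apply pulses at times $0$ and $L$. If $1<\rho<L$, apply them at times $0$, $L-1$ and $L$. In both cases $e(0)=1$ and $e(L)=0$. Making $h(L)$ large gives $\langle h,y_h\rangle<0$. So there is no kernel, and Theorem 1 applies. □

The number $L$ is an echo time. If a neuron is triggered at time $0$ and its first spike triggers a neighbor, the last spike of the reply arrives at time $L$. Table 1 shows that lengthening the refractory period can destroy universality and then restore it. The passive type $M(1,2,3)$ has only the multiples of $(1-z^3)/(z+z^2)$ as kernels, so Laurent polynomials would not be enough in the definition.

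Table 1. The types $M(d,1,\rho)$. A number is a multiple of the output period on every cycle, and U means universal.

| | $\rho=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $d=1$ | 2 | 2 | U | U | U | U | U |
| $d=2$ | 4 | U | U | 4 | U | U | U |
| $d=3$ | 6 | U | U | U | U | 6 | U |

We turn to relative refractory periods, in a finite-memory form of the model studied in [10]. Given rational $r_1,\dots,r_p\ge0$, let

$$x(t+1)=\mathbb 1\bigl(h(t)-\vartheta(t)\bigr),\qquad \vartheta(t)=1+\sum_{k=1}^pr_k\,x(t+1-k).$$

The state is the list of the last $p$ outputs. A large enough field always makes this neuron fire.

**Corollary 3.** *This type is universal if and only if $r_k>0$ for some $k\ge2$.*

**Proof.** The response to the unit pulse is $u=z$. As in the previous proof, the only candidate up to scale is $a=z^{-1}-z$, which gives $y(t)=x(t+1)-x(t-1)$.

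Every finitely supported binary sequence $x$ is a response. The stimuli that produce it are those with $h(t)\ge\vartheta(t)$ when $x(t+1)=1$ and $h(t)<\vartheta(t)$ otherwise. Put $E(j)=\sum_tx(t)x(t+j)$. The infimum of $\langle h,y\rangle$ over these stimuli is

$$\sum_t\vartheta(t)y(t)=\sum_{k=2}^pr_k\bigl(E(k)-E(k-2)\bigr),$$

where the term $k=1$ vanishes because $E$ is even.

If $r_k=0$ for all $k\ge2$, the type is therefore passive. Otherwise let $k\ge2$ be least with $r_k>0$. Take for $x$ a single spike if $k=2$, and two spikes at distance $k-2$ if $k>2$. The infimum is then $-r_k<0$, and Theorem 1 applies. □

We end by showing that the return to rest cannot be omitted from Theorem 1. Consider the non-excitable type

$$x(t+1)=x(t-1)+\mathbb 1(h(t)-1)\pmod 2,$$

whose state is $(x(t),x(t-1))$. Its networks have bijective global maps. They cannot simulate a non-injective $F$, so the type is not universal in our sense.

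Its periods are nevertheless unbounded. Take a path of neurons $0,\dots,n$, with weight $3^{-k}$ between $k-1$ and $k$. Put $b_0=0$ and $b_k=3^{-k}/2-1$ for $k\ge1$. Then $h_0<1$ always, and $h_k\ge1$ exactly when $x_{k-1}=1$. Start neuron $0$ in state $(1,1)$ and the others in state $(0,0)$. Over $\mathbb F_2$, the generating function of $x_k$ is $z^k/(1+z)^{2k+1}$. The period $P$ thus satisfies $(1+z)^{2n+1}\mid1+z^P$, whence $P\ge2n+1$.

## 5. Conclusions

The period-two theorem and the universality of refractory networks are instances of the two sides of one decidable alternative. For synchronous symmetric networks of identical excitable neurons, either a kernel bounds every period, or its absence produces a pacemaker, and with it a simulation of all parallel threshold networks in linear size and with constant slowdown. In particular, no excitable type has unbounded periods that grow only polynomially with the size of the network.

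The constants in the general simulation come from a separation argument, and for the three-state neuron they do not improve on those of [3]. The classification of neurons that do not return to rest, and of neurons whose outputs take both signs, remains open.
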